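\documentclass[acmsmall,nonacm]{acmart}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ren}{\mathrm{Ren}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Decoy Documents: Synthetic Term Frequency Vectors with Optimal, Square-Root Privacy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Word counts are enough for many text mining tasks, but they can also expose the writer of a text. The SynTF mechanism of Weggenmann and Kerschbaum replaces them by the counts of $n$ randomized words and is $\epsilon n$-differentially private. No analysis of the unchanged mechanism can avoid the linear growth in $n$.

We show that a small change does. If the input is exchanged for a random decoy document with probability $\gamma$, the privacy loss over a vocabulary of $L$ words is at most
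$\sinh(\epsilon/4)\sqrt{2n\ln L}+(e^{\epsilon/2}+1)\ln L+\ln(1/\gamma)$.
This is a pure privacy guarantee, and it holds for every rating function and any two documents. We then consider all mechanisms within total variation $\gamma$ of SynTF and determine their least worst-case loss up to universal constants, once $n\min\{1,\epsilon^2\}$ exceeds a multiple of $\ln(1/\gamma)$. For $\ln L\ll n\ll L^2$ we also find the leading constant: with $\epsilon$ and $\gamma\le1/4$ fixed, the optimum is asymptotic to $\frac12\sinh(\epsilon/4)\sqrt{n\ln(L^2/n)}$. Earlier guarantees, including recent ones for private multi-sampling, are at least linear in $n$ for $n\le L$.
\end{abstract}

\maketitle

\section{Introduction}

People write emails, reviews and search queries that others would like to analyze. Often the analyst needs only a term frequency (tf) vector, which records how often each word occurs. Since the choice of words can identify a writer, even this vector should be randomized before it is shared.

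Weggenmann and Kerschbaum \cite{WK18} proposed SynTF for this purpose. It draws $n$ words from the document, passes each through the Exponential mechanism with parameter $\epsilon$, and counts the results. Their main theorem states that SynTF is $\epsilon n$-differentially private when all documents are adjacent. They refine this to $\ell n$, where $\ell\le\epsilon$ is the loss of one substitution, and show that the refinement is tight. A smaller loss therefore requires some change in the output distribution.

The strongest results we know for small changes are due to Asoodeh \cite{Aso26}, who studies private samplers that approximate $n$ independent draws in total variation. Two of his constructions apply to SynTF. The first uses only the vocabulary size $L$. Its loss is $\frac{L-1}{2}\ln n+O(1)$ for fixed $L$, but is of order at least $\min\{n,L\}$ in general. The second uses only a bound on likelihood ratios, and its loss is linear in $n$. Texts are usually shorter than the vocabulary, and in that case neither guarantee is sublinear.

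We use a further property of SynTF: each output word comes from a mixture of only $L$ known distributions. Together with bounded likelihood ratios, this yields a square-root law.

\paragraph*{Contributions}
Let $\Lambda^*$ be the least privacy loss attainable within total variation $\gamma$ of SynTF, for the worst rating function. Put $\sigma=\sinh(\epsilon/4)$ and $g=\ln(1/\gamma)$.
\begin{itemize}
\item In Section~\ref{sec:mech}, we add one step to SynTF. Theorem~\ref{thm:main} shows that this lowers the loss from $\epsilon n$ to
$\sigma\sqrt{2n\ln L}+(e^{\epsilon/2}+1)\ln L+g$.
\item In Sections~\ref{sec:alt} and~\ref{sec:tight}, we determine $\Lambda^*$ up to universal constants. The result covers all $\epsilon$ and $L$, provided that $\gamma\le1/4$ and $n\min\{1,\epsilon^2\}\ge C_0g$ for a universal constant $C_0$.
\item In Section~\ref{sec:sharp}, we find the asymptotically exact trade-off between $\gamma$ and the loss. For fixed $\epsilon$, $\ln L\ll n\ll L^2$ and $\ln4\le g\ll n$,
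\[
\Lambda^*=\frac{1+o(1)}4\Big(\sqrt g+\sqrt{g+2B}\Big)^2,
\qquad B=\sigma\sqrt{n\ln(L^2/n)}.
\]
\end{itemize}
Section~\ref{sec:eval} gives numerical values, and Section~\ref{sec:related} describes the origins of our techniques.

\section{Preliminaries}

We first fix notation for SynTF and then recall differential privacy and some standard inequalities.

\subsection{Documents and Word Substitution}

Let $V$ be a vocabulary of $L\ge2$ words and $\Theta$ the set of probability vectors on $V$. We identify a \emph{document} with its normalized tf vector $\theta\in\Theta$. A \emph{bag of size $m$} is an element of $\Theta$ whose entries are multiples of $1/m$. There are $N_m=\binom{L+m-1}{m}\le L^m$ such bags, and we set $N_0=1$.

\begin{definition}[Exponential mechanism \cite{MT07}]
Let $\rho:V\times V\to[0,1]$ be a \emph{rating function} with sensitivity
$\Delta=\max_{v,v',w}(\rho(v,w)-\rho(v',w))>0$. On input $v$, the Exponential mechanism returns $w$ with probability $\pi_v(w)\propto\exp(\epsilon\rho(v,w)/(2\Delta))$.
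\end{definition}

SynTF returns the counts of $n$ independent draws from $P_\theta=\sum_v\theta_v\pi_v$. We work with the sequence of draws, whose law is $P_\theta^n$. Counting turns the sequence into the tf vector, and a uniformly random ordering restores its law. Neither operation increases privacy loss or total variation, so our upper and lower bounds hold for both representations.

Throughout, we write
\[
R=e^{\epsilon/2},\qquad \sigma^2=\sinh^2(\epsilon/4)=\frac{(R-1)^2}{4R}.
\]
Take $\beta\in\Theta$ with $\beta_w\propto\min_v\exp(\epsilon\rho(v,w)/(2\Delta))$. Then
\[
\pi_v(w)=\frac{\beta_wa_{vw}}{r_v},\qquad a_{vw}\in[1,R],\qquad r_v=\sum_w\beta_wa_{vw}\in[1,R].
\]
For $u\in\Theta$, define $\hat u\in\Theta$ by $\hat u_v\propto u_vr_v$. The map $u\mapsto\hat u$ is a bijection of $\Theta$, and
\begin{equation}\label{eq:tilt}
P_{\hat u}(w)=\beta_w\,\frac{\sum_vu_va_{vw}}{\sum_vu_vr_v}.
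\end{equation}

\subsection{Differential Privacy}

A \emph{mechanism} $Q$ assigns a distribution $Q_\theta$ on $V^n$ to every document. As in \cite{WK18}, all documents are adjacent.

\begin{definition}[Privacy loss \cite{DMNS06}]
The privacy loss $\ell(Q)$ is the least $\Lambda$ such that $Q_\theta(z)\le e^\Lambda Q_{\theta'}(z)$ for all $\theta,\theta',z$. The mechanism is $\Lambda$-differentially private if $\ell(Q)\le\Lambda$.
\end{definition}

\begin{definition}[Faithfulness]
For $\gamma\in(0,1)$, a mechanism is \emph{$\gamma$-faithful} if $Q_\theta$ and $P_\theta^n$ have total variation distance at most $\gamma$ for every $\theta$. We write $g=\ln(1/\gamma)$ and
\[
\Lambda^*=\Lambda^*(n,L,\epsilon,\gamma)=\sup_\rho\ \inf\{\ell(Q):Q\text{ is $\gamma$-faithful for }\rho\}.
\]
\end{definition}

\paragraph{Standard Inequalities}
We write $\KL$ for relative entropy and
$\Ren_\alpha(P\|D)=\frac1{\alpha-1}\ln\E_P(P/D)^{\alpha-1}$
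for the R\'enyi divergence of order $\alpha>1$. The symbol $\asymp$ denotes equality up to universal constant factors. We use three known facts.

First, every random variable $X\in[1,R]$ satisfies Kantorovich's inequality
\begin{equation}\label{eq:kant}
\E X^2\le(R+1)\E X-R\le(1+\sigma^2)(\E X)^2.
\end{equation}
Second, by Bernstein's inequality, a sum of independent centered variables of magnitude at most $c$ and total variance at most $v$ reaches $x>0$ with probability at most $\exp(-x^2/(2v+2cx/3))$.
Third, let $\mathcal K\subseteq\Theta$ be closed and convex, and suppose that $\KL(\cdot\|u)$ is finite somewhere on $\mathcal K$. Its minimizer $\Pi u$ on $\mathcal K$ satisfies \cite{Csi75}
\begin{equation}\label{eq:proj}
\KL(\theta\|\Pi u)\le\KL(\theta\|u)\qquad\text{for all }\theta\in\mathcal K.
\end{equation}

\section{Synthetic Term Frequency Vectors with Decoys}

We begin with the setting and the mechanism. We then prove its privacy guarantee and compare it with the best that any mechanism can do.

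\subsection{Usage Scenario}

A data owner has chosen $\rho$, $\epsilon$ and $n$ so that SynTF vectors are useful to an analyst. The owner wants to keep this utility and certify a smaller loss. With a $\gamma$-faithful mechanism, the probability that a given classifier labels a released document correctly changes by at most $\gamma$.

\paragraph*{Attacker Model}
The attacker knows the mechanism and all its parameters and may hold any side information. Faithfulness applies to the attacker as well, so our modification changes the success probability of an attack by at most $\gamma$. What improves is the guarantee. Most of the loss $\ell n$ comes from ratios of very small probabilities, and these can be controlled at little cost.

\subsection{The Decoy Mechanism}\label{sec:mech}

Suppose that a document explains an output well. We will show that some short bag of words explains it almost as well. There are few short bags, so a random one gives every output a reasonable probability. Algorithm~\ref{alg:decoy} occasionally uses such a bag in place of the input.

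\begin{algorithm}
\KwIn{document $\theta$, length $n$, parameters $\epsilon,\rho,\gamma$, bag size $m\ge1$}
\KwResult{a synthetic tf vector with $n$ words}
With probability $\gamma$, draw a uniformly random bag $\tau$ of size $m$ and set $\theta\leftarrow\hat\tau$\;
Run SynTF on $\theta$ and return its output\;
\caption{SynTF with a Decoy Document}\label{alg:decoy}
\end{algorithm}

A uniform bag corresponds to a uniform $m$-subset of $\{1,\dots,L+m-1\}$. The weights $r_v$ are proportional to the normalizing constants of the Exponential mechanism. The extra step thus takes $O(mL)$ arithmetic operations.

\subsection{Differential Privacy Results}

Our upper bounds all use a \emph{decoy distribution} $D$ on $V^n$ that does not depend on the input. The following lemma records two known ways to use it, by mixing and by truncation; compare \cite{Aso26,BNS18}.

\begin{lemma}[Decoys]\label{lem:decoy}
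Let $D$ be a distribution on $V^n$ and $T\ge0$.
\begin{enumerate}
\item[(a)] If $P_\theta^n\le e^TD$ for all $\theta$, then $Q_\theta=(1-\gamma)P_\theta^n+\gamma D$ is $\gamma$-faithful and $\ell(Q)\le T+g$.
\item[(b)] If $\Ren_\alpha(P_\theta^n\|D)\le T$ for all $\theta$, then some $\gamma$-faithful $Q$ has $\ell(Q)\le T+\frac{\alpha}{\alpha-1}\ln(3/\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\gamma D\le Q_\theta\le e^TD$.
For (b), let $K=e^T(2/\gamma)^{1/(\alpha-1)}\ge1$ and draw $z$ from $P_\theta^n$. Replace $z$ by a draw from $D$ if $P_\theta^n(z)>KD(z)$, and otherwise replace it with probability $\gamma/2$. By Markov's inequality, the first event has probability at most $\gamma/2$. The total probability of replacement is therefore between $\gamma/2$ and $\gamma$. Hence $Q$ is $\gamma$-faithful and
\[
\tfrac\gamma2D\le Q_\theta\le\big((1-\tfrac\gamma2)K+\gamma\big)D\le\tfrac32KD.
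\]
This gives $\ell(Q)\le\ln(3K/\gamma)$.
\end{proof}

The next lemma measures how much likelihood is lost when a document is replaced by a sample of its words.

\begin{lemma}[Logarithm of an Average]\label{lem:avg}
Let $X_1,X_2,\ldots\in[1,R]$ be independent and identically distributed with mean $x$, and let $\bar X_m$ be the average of the first $m$. Then
\[
\ln x-\E\ln\bar X_m\le\Gamma_m:=\min\Big\{\frac{\sigma^2}{2m}\Big(1+\frac Rm\Big),\ \ln\Big(1+\frac{4\sigma^2}m\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
Fix $k\ge m$. Omitting $X_j$ from the first $k+1$ variables multiplies their average by $1+y_j$, where $y_j=(1-X_j/\bar X_{k+1})/k$. The numbers $y_1,\dots,y_{k+1}$ have average zero. Their mean square is at most $\sigma^2/k^2$, by \eqref{eq:kant} applied to the empirical distribution. Moreover $1/(1+y_j)\le(k+R)/(k+1)$. Since
\[
y-\ln(1+y)=\int_0^y\frac{t\,dt}{1+t}\le\frac{y^2}{2\min\{1,1+y\}},
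\]
averaging over $j$ gives
\[
\E\ln\bar X_{k+1}-\E\ln\bar X_k\le\frac{\sigma^2(k+R)}{2k^2(k+1)}\le\frac{\sigma^2}{2k(k+1)}\Big(1+\frac Rm\Big).
\]
We sum over $k\ge m$ and use $\E\ln\bar X_k\to\ln x$ to obtain the first bound.

For the second, let $X_1'$ be an independent copy of $X_1$, and let $\bar X_m'$ be the average with $X_1'$ in place of $X_1$. By symmetry $\E[X_1/\bar X_m]=1$. Exchanging $X_1$ and $X_1'$ on the event $X_1'<X_1$ yields
\[
\E\frac{x}{\bar X_m}-1=\E\frac{X_1'-X_1}{\bar X_m}
=\frac1m\E\bigg[\frac{(X_1'-X_1)^2}{\bar X_m\bar X_m'}\one\{X_1'>X_1\}\bigg].
\]
If $X_1'>X_1$, then $(X_1'-X_1)^2\le(X_1'-1)^2\le4\sigma^2X_1'$. As $\bar X_m\ge1$ and $\E[X_1'/\bar X_m']=1$, the right side is at most $4\sigma^2/m$. Jensen's inequality completes the proof.
\end{proof}

We can now prove the guarantee that replaces $\epsilon n$.

\begin{theorem}[Square-Root Privacy Loss]\label{thm:main}
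For every rating function and all $\epsilon,n,\gamma,m$, Algorithm~\ref{alg:decoy} is $\gamma$-faithful and $(\ln N_m+n\Gamma_m+g)$-differentially private. For $m=\lceil\sigma\sqrt{n/(2\ln L)}\,\rceil$, its loss is at most
\[
\sigma\sqrt{2n\ln L}+(R+1)\ln L+g.
\]
\end{theorem}
\begin{proof}
Write $\theta=\hat u$, and let $\tau$ be the empirical distribution of $m$ independent draws from $u$. In formula \eqref{eq:tilt} for $P_{\hat\tau}(w)$, apply Lemma~\ref{lem:avg} to the numerator and Jensen's inequality to the denominator. This shows that
\[
\E\ln P_{\hat\tau}(w)\ge\ln P_\theta(w)-\Gamma_m\qquad\text{for every }w.
\]
Summing over the words of any $z\in V^n$, we find a bag $\tau$ with $P_{\hat\tau}^n(z)\ge e^{-n\Gamma_m}P_\theta^n(z)$. The decoy distribution $D=N_m^{-1}\sum_\tau P_{\hat\tau}^n$ therefore satisfies $P_\theta^n\le N_me^{n\Gamma_m}D$, and Lemma~\ref{lem:decoy}(a) gives the first claim.

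For the second, put $m_0=\sigma\sqrt{n/(2\ln L)}$. Then $\ln N_m\le(m_0+1)\ln L$ and $n\Gamma_m\le(m_0+R)\ln L$.
\end{proof}

The proof uses only the representation \eqref{eq:tilt}. It therefore covers any $\ell$-differentially private word substitution, with $R=e^\ell$.

\subsubsection{An Alternative Bound for All Parameters}\label{sec:alt}

Other decoys are better when $n$ is small or $\epsilon$ is large. One quantity describes all cases:
\[
\Phi=\min_{m\in\{0,1,2,\dots\}}\Big\{\ln N_m+n\ln\Big(1+\frac{s}{m+1}\Big)\Big\},
\qquad s=\min\{\sigma^2,L\}.
\]

\begin{theorem}[General Upper Bound]\label{thm:upper}
For all parameters, $\Lambda^*\le8\Phi+2\ln(3/\gamma)$.
\end{theorem}
\begin{proof}
Let $m$ attain the minimum. If $s=\sigma^2$ and $m\ge1$, we use Theorem~\ref{thm:main} with $\Gamma_m\le\ln(1+8s/(m+1))\le8\ln(1+s/(m+1))$.

If $s=\sigma^2$ and $m=0$, we take the product decoy $D=\beta^n$. By \eqref{eq:tilt} and \eqref{eq:kant}, $\Ren_2(P_\theta^n\|D)\le n\ln(1+\sigma^2)$, so Lemma~\ref{lem:decoy}(b) applies.

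If $s=L$, let $D$ be the law of a uniform bag of size $n$ in uniformly random order. Then $P_\theta^n\le N_nD$. The sequence $N_j$ is increasing, and $N_j/N_{j-1}\le1+L/(m+1)$ for $j>m$. Hence $\ln N_n\le\Phi$, and Lemma~\ref{lem:decoy}(a) applies.
\end{proof}

\subsubsection{Matching Worst-Case Bounds}\label{sec:tight}

For lower bounds, we encode a message in the document and recover most of it from the output. We write $[q]=\{1,\dots,q\}$ and let $h$ be the binary entropy in nats.

\begin{lemma}[Counting Messages]\label{lem:count}
Let $Q$ be $\gamma$-faithful with finite loss, and let $\omega=\sum_z\inf_\theta Q_\theta(z)\le1$.
\begin{enumerate}
\item[(a)] We have $\ell(Q)\ge\ln(1/\omega)$. If two words have \emph{affinity} $\sum_w\sqrt{\pi_v(w)\pi_{v'}(w)}\le\gamma^{1/n}$, then $\omega\le3\gamma$.
\item[(b)] Let $\delta\le1/2$, and let $\theta_x$ be documents indexed by $x\in[q]^J$. Suppose that for every $x$, a fixed decoder applied to a draw from $P_{\theta_x}^n$ recovers all but at most $\delta J$ digits of $x$ with probability at least $p\ge2\gamma$. Then
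\[
\ell(Q)\ge\ln(1/\omega)+\ln(p/2)+J\big((1-\delta)\ln q-h(\delta)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S=\sum_z\sup_\theta Q_\theta(z)$, so that $1\le S\le e^{\ell(Q)}\omega$. Faithfulness on two one-word documents gives $\omega\le2\gamma+\sum_z\min\{\pi_v^n(z),\pi_{v'}^n(z)\}$. The last sum is at most the $n$th power of the affinity. This proves (a).

For (b), let $T_x$ be the set of outputs on which the decoder succeeds for $x$. Then $Q_{\theta_x}(T_x)\ge p-\gamma\ge p/2$. By the volume bound for Hamming balls, each output lies in at most $e^{h(\delta)J}q^{\delta J}$ of these sets. Summing over $x$ gives $q^Jp/2\le e^{h(\delta)J}q^{\delta J}S$.
\end{proof}

We describe rating functions by \emph{patterns}. A pattern is a $0/1$ matrix with at most $L$ rows and $L'\le L$ columns, whose rows have equal sums and are not all identical. To obtain an $L\times L$ rating function, we repeat each column $\lfloor L/L'\rfloor$ times, add zero columns as \emph{fillers}, and duplicate rows as needed. Then $\Delta=1$. On every input, the Exponential mechanism returns a filler with the same probability $e_0\le\min\{1/2,L'/L\}$. Otherwise it selects a column of the pattern, with weight $R$ for entry $1$ and weight $1$ for entry $0$.

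\begin{theorem}[Optimal Order]\label{thm:order}
There is a universal constant $C_0$ such that $\Lambda^*\asymp\Phi+g$ whenever $\gamma\le1/4$ and $n\min\{1,\epsilon^2\}\ge C_0g$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Below, $c$ denotes positive universal constants. We also use a large universal constant $A$, on which they do not depend, and take $C_0\ge A$.

The rows of the $2\times2$ identity pattern have affinity
\[
1-(1-e_0)\big(1-1/\cosh(\epsilon/4)\big)\le\exp(-c\min\{1,\epsilon^2\}).
\]
For large $C_0$, Lemma~\ref{lem:count}(a) yields $\Lambda^*\ge g-\ln3\ge g/5$. Since $g\ge\ln4$, it remains to prove $\Lambda^*\ge c\Phi/A-\ln4$, and we may assume $\Phi\ge A$.

\emph{Choice of scale.}
Let $F(m)=n\ln(1+s/m)$. We claim that there are integers $m\ge1$ and $2\le K\le L$, with $K=L$ or $m=1$, such that
\begin{equation}\label{eq:scale}
H:=\ln\binom{K+m-1}{m}\quad\text{satisfies}\quad AH\le F(m)\quad\text{and}\quad\Phi\le3AH.
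\end{equation}
If $F(1)\ge A\ln L$, take $K=L$ and the largest $m$ with $A\ln N_m\le F(m)$. Then $\Phi\le H+F(m+1)\le H+A\ln N_{m+1}\le3AH$, because $N_{m+1}\le N_m^2$. Otherwise take $m=1$ and $K=\lfloor e^{F(1)/A}\rfloor$. Here $K\ge2$ because $F(1)\ge\Phi\ge A$, and $\Phi\le A\ln(K+1)\le2AH$.

We will construct documents indexed by $[q]^J$, with $q\ge2$ and $J\ln q\ge cH$, such that each digit can be decoded with error probability at most $1/20$. By Markov's inequality, Lemma~\ref{lem:count}(b) then applies with $\delta=1/10$ and $p=1/2$. As $h(1/10)<\frac12\ln2$, it gives $\Lambda^*\ge0.4J\ln q-\ln4$, as required.

\emph{Case 1: $s\ge4m$.}
Let $q=\lfloor\min\{s,K\}/m\rfloor\ge2$. Let $k\ge1$ be maximal with $mq^k\le K$, and put $J=mk$. Since $K/m\ge2$, we have $m\ln(K/m)\le H\le4m\ln(K/m)$, and therefore
\[
H/8\le J\ln q\le H.
\]
We also have $J\le2n/A$. For $s\le K$ this follows from \eqref{eq:scale} and $1+s/m\le q+2\le q^2$. For $s>K$ we have $m=k=1$, and $n\ge A$.

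The pattern has rows $(j,x)\in[m]\times[q]^k$ and columns $(j',i,y)\in[m]\times[k]\times[q]$. An entry is $1$ exactly when $j=j'$ and $x_i=y$. Both dimensions are at most $L$, since $kq\le q^k$. The message $(x^1,\dots,x^m)$ is encoded by the uniform document on the rows $(j,x^j)$.

An output that is not a filler names a uniform position $(j,i)$ and a value $y$. Since $R-1\ge4\sigma^2\ge4mq$, the value is correct with probability
\[
\frac{1+(R-1)/m}{q+(R-1)/m}\ge\frac45.
\]
Put $n'=n(1-e_0)/J$. At each position, the number of correct values minus the number of wrong values has mean at least $3n'/5$ and variance at most $n'$. By Chebyshev's inequality, a majority vote fails with probability at most $6J/n\le12/A\le1/20$.

\emph{Case 2: $s<4m$.}
Let $U$, $J$ and $b$ be the largest powers of two not exceeding $L/2$, $\min\{m,U\}$ and $\max\{1,s/4\}$, respectively. Then $s/8\le b\le J\le U$ and $b\le R$. Let $G$ be the block-diagonal $U\times U$ matrix with $b$ Hadamard blocks of order $U/b$.

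The pattern has rows $(u,\iota)$ and columns $(y,\iota')$ in $[U]\times\{\pm1\}$. An entry is $1$ exactly when $\iota\iota'G_{uy}=1$. Define $f_u(y,\iota')=\iota'G_{uy}$, and let $f_u$ vanish on fillers. Orthogonality of the rows of $G$ gives
\[
\E_{\pi_{(u,\iota)}}f_{u'}=\iota t\,\one\{u=u'\},\qquad
t=(1-e_0)\frac{R-1}{2b+R-1}\ge\frac{R-1}{6R}.
\]
We have $t^2\ge\sigma^2/18$ if $R\le2$, and $t\ge1/12$ otherwise. In both cases $t^2b\ge cs$.

Split $[U]$ into $J$ consecutive sections of equal size, and set
\[
q_1=\min\{K,U/J\},\qquad q_2=1+\lfloor\sqrt{m/J}\rfloor,\qquad q=q_1q_2\ge2.
\]
The bounds $(a/k)^k\le\binom ak\le(ea/k)^k$ show that $J\ln q\asymp H$. Indeed, for $m=1$ both sides are of order $\ln K$. For $1<m\le U$ we have $J\asymp m$ and $q=2U/J$, and both are of order $m\ln(L/m)$. For $m>U$ we have $J=U$ and $q=q_2$, and both are of order $L\ln(1+m/L)$.

The $j$th digit selects one of the first $q_1$ indices $u$ in section $j$ and an amplitude $a\in\{1/q_2,2/q_2,\dots,1\}$. The document puts mass $(1\pm a)/(2J)$ on the rows $(u,\pm1)$. The score $\sum_if_u(w_i)$ has mean $nta/J$ if $u$ is selected, and mean zero otherwise. Every block carries document mass $1/b$, so $\E f_u^2\le1/b$.

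The digit is determined if all $q_1$ scores differ from their means by less than $x=nt/(2Jq_2)$. Note that $x\le n/b$ and $(Jq_2)^2\le4Jm$, and that $ns/m\ge AH$ by \eqref{eq:scale}. Bernstein's inequality bounds the error probability by
\[
2q_1\exp(-cx^2b/n)\le2q\exp\Big(-\frac{cns}{Jm}\Big)\le2q^{1-cA}.
\]
This is at most $1/20$ for large $A$.
\end{proof}

For example, let $\epsilon\le1$ and $\nu=n\epsilon^2\ge1$. Balancing the two terms of $\Phi$ gives three regimes:
\[
\Phi\asymp
\begin{cases}
\nu&\text{if }\nu\le\ln L,\\
\sqrt{\nu\ln(eL^2/\nu)}&\text{if }\ln L\le\nu\le L^2,\\
L\ln(e\nu/L^2)&\text{if }\nu\ge L^2.
\end{cases}
\]
Linear growth thus ends after about $\epsilon^{-2}\ln L$ words.

\subsubsection{Relationship between Faithfulness and Privacy Loss}\label{sec:sharp}

We now determine the leading constant in the middle regime. Fix any $\epsilon>0$ and consider a sequence of parameters with $\ln L=o(n)$ and $n=o(L^2)$. Put
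\[
\lambda=\ln(L/\sqrt n),\qquad\xi=\sqrt{n/\lambda},\qquad B=\sigma\sqrt{2n\lambda}=\sqrt2\,\sigma\xi\lambda.
\]
All three tend to infinity. In this section, implicit constants may depend on $\epsilon$ and other fixed parameters. All estimates are uniform in the rating function, the document and the message.

For $m=\lceil\sigma\xi/\sqrt2\rceil$ we have $\ln N_m\sim m\lambda$, so Theorem~\ref{thm:main} gives the loss $(1+o(1))B+g$. We will gain up to a factor of two with a decoy that adapts to the words it has already produced. Its analysis needs the following property of the Exponential mechanism.

\begin{lemma}[Variance of a Substitution]\label{lem:chi}
For every $\theta\in\Theta$,
\[
\sum_wP_\theta(w)\sum_v\theta_v\Big(\frac{\pi_v(w)}{P_\theta(w)}-1\Big)^2\le\sigma^2.
\]
\end{lemma}
\begin{proof}
Write $\theta=\hat u$ and $c_w=\sum_vu_va_{vw}$. Let $v\sim u$ and $w\sim\beta$ be independent. The left side equals $\E[a_{vw}^2/(r_vc_w)]-1$. Put $y=(\E[1/r_v]\,\E[1/c_w])^{1/2}$. By the Cauchy--Schwarz inequality,
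\[
\E\frac{a_{vw}}{r_vc_w}\le\Big(\E\frac{a_{vw}}{r_v^2}\ \E\frac{a_{vw}}{c_w^2}\Big)^{1/2}=y.
\]
Since $a_{vw}^2\le(R+1)a_{vw}-R$, we obtain $\E[a_{vw}^2/(r_vc_w)]\le(R+1)y-Ry^2\le1+\sigma^2$.
\end{proof}

\begin{lemma}[Adaptive Decoy]\label{lem:adaptive}
Fix $\kappa>1$. For every rating function there is a distribution $D$ with
\[
\sup_\theta\Ren_{\kappa^2}(P_\theta^n\|D)\le\Big(\frac{\kappa}{\kappa+1}+o(1)\Big)B.
\]
\end{lemma}
\begin{proof}
The decoy first guesses a coarse description of the document and then refines it by exponentiated gradient updates \cite{HSSW98}.

\emph{The coarse description.}
Let $M=\lceil\max\{\xi^{3/4},\xi/\lambda\}\rceil=o(\xi)$. Eventually $e^\lambda\le L/M\le e^\lambda\lambda^{3/2}$. Hence
\begin{equation}\label{eq:M}
\ln(L/M)\sim\lambda,\qquad\ln N_M=O(M\lambda)=o(B),\qquad nM^{-3/2}\le\xi^{7/8}\lambda=o(B).
\end{equation}
Define a norm by $\|f\|^4=\sum_w\beta_w(f(w)/\beta_w)^4$. For bags $\tau,\tau'$ of size $M$, put
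\[
\mathcal K=\{u\in\Theta:\|P_u-P_\tau\|\le2RM^{-1/2}\},\qquad u_0(v)=\tfrac12(\tau_v'+1/L).
\]
Every $\theta$ has a pair $(\tau,\tau')$ for which
\begin{equation}\label{eq:hint}
\theta\in\mathcal K\qquad\text{and}\qquad\KL(\theta\|u_0)\le\ln(2L/M).
\end{equation}
For the first condition, note that $\pi_v(w)/\beta_w\le R$. The empirical distribution $\tau$ of $M$ draws from $\theta$ therefore satisfies $\E\|P_\theta-P_\tau\|^4\le3R^4/M^2$. For the second, choose $\tau'$ with $M\tau_v'\ge\lfloor M\theta_v\rfloor$ for all $v$. Then $\theta_v/u_0(v)$ is at most $4$ if $\theta_v\ge1/M$, and at most $2L/M$ otherwise.

\emph{The updates.}
Given $(\tau,\tau')$, let $\Pi$ be the projection onto $\mathcal K$ from \eqref{eq:proj}. Put $\eta=\sqrt2/(\sigma\xi)$ and $u_1=\Pi u_0$. At step $t$, the decoy draws $w_t$ from $P_{u_t}$ and sets $u_{t+1}=\Pi u_t'$, where
\[
u_t'(v)\propto u_t(v)e^{\eta y_t(v,w_t)},\qquad y_t(v,w)=\frac{\pi_v(w)}{P_{u_t}(w)}-1.
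\]
Let $D_{\tau,\tau'}$ be the law of $(w_1,\dots,w_n)$, and let $D$ be its average over all $N_M^2$ pairs.

Fix $\theta$ and a pair satisfying \eqref{eq:hint}. Define
\[
x_t(w)=\sum_v\theta_vy_t(v,w)=\frac{P_\theta(w)}{P_{u_t}(w)}-1,\qquad
\psi_t(w)=\sum_vu_t(v)y_t(v,w)^2.
\]
Both $1+y_t$ and $1+x_t$ lie in $[R^{-2},R^2]$, and $\sum_vu_t(v)y_t(v,w)=0$. By \eqref{eq:proj},
\begin{align*}
\KL(\theta\|u_{t+1})-\KL(\theta\|u_t)
&\le-\eta x_t(w_t)+\ln\sum_vu_t(v)e^{\eta y_t(v,w_t)}\\
&\le-\eta x_t(w_t)+\tfrac12\eta^2\psi_t(w_t)+O(\eta^3).
\end{align*}
Put $b_t=x_t-\frac\eta2(\psi_t-\sigma^2)$. Summing over $t$, we obtain for \emph{every} sequence of words
\begin{equation}\label{eq:regret}
\sum_tb_t(w_t)\le\frac{\ln(2L/M)}\eta+\frac{\eta n\sigma^2}2+O(n\eta^2)=(1+o(1))B.
\end{equation}

\emph{The exponential moment.}
Let $\Xi_t=(1+x_t)^{\kappa^2-1}e^{-\kappa(\kappa-1)b_t}$. The exponents are chosen so that the quadratic term vanishes in the expansion
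\[
(1+x)^{\kappa^2}e^{-\kappa(\kappa-1)x}=1+\kappa x+O(|x|^3).
\]
Fix $w_1,\dots,w_{t-1}$, and write $\E_t$ for expectation over $w\sim P_{u_t}$. We have $\E_tx_t=0$, and $\E_t\psi_t\le\sigma^2$ by Lemma~\ref{lem:chi}. Since $\theta$ and $u_t$ both lie in $\mathcal K$, we also have $\E_tx_t^4=O(M^{-2})$. Using $\eta=O(1/M)$, we get
\begin{align*}
\E_{w\sim P_\theta}\Xi_t(w)&=\E_t[(1+x_t)\Xi_t]\\
&=1+\kappa\E_tx_t+\tfrac12\kappa(\kappa-1)\eta(\E_t\psi_t-\sigma^2)
+O\big(\E_t|x_t|^3+\eta\E_t|x_t|+\eta^2\big)\\
&\le1+O(M^{-3/2}).
\end{align*}
By successive conditioning and \eqref{eq:M}, the product $\prod_t\Xi_t(w_t)$ has expectation at most $e^{o(B)}$ under $P_\theta^n$. The likelihood ratio $P_\theta^n/D_{\tau,\tau'}$ equals $\prod_t(1+x_t(w_t))$, so \eqref{eq:regret} implies
\[
\E_{P_\theta^n}\big(P_\theta^n/D_{\tau,\tau'}\big)^{\kappa^2-1}\le\exp\big(\kappa(\kappa-1)B+o(B)\big).
\]
Take logarithms and divide by $\kappa^2-1$. Passing from $D_{\tau,\tau'}$ to $D$ adds at most $2\ln N_M=o(B)$.
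\end{proof}

For the converse, we use more messages than can be decoded reliably. Lemma~\ref{lem:count} allows this, because it only asks for success probability $2\gamma$. For $\zeta\in(0,1]$, put $I(\zeta)=(1-\zeta)^2/(2\zeta)$.

\begin{lemma}[Sparse Messages]\label{lem:sparse}
Fix $\zeta\in(0,1]$ and $\delta\in(0,1/2)$. There is a rating function under which two words have affinity $1-\Omega(1)$, and there are documents indexed by $[q]^J$, with
\[
J=o(B),\qquad J\ln q\ge\Big(\frac{1-\delta}{1+2\delta}-o(1)\Big)\frac B{2\zeta}.
\]
For every message, a fixed decoder recovers all but at most $\delta J$ digits with probability at least $\exp(-(1+2\delta)I(\zeta)B-o(B))$. If $\zeta=1$, this probability tends to one.
\end{lemma}
\begin{proof}
\emph{The rating function.}
By \eqref{eq:kant}, the function
\[
\chi(\varphi)=\frac{(R-1)^2\varphi(1-\varphi)}{(1+(R-1)\varphi)^2}
\]
is at most $\sigma^2$, and equality holds at $\varphi=1/(R+1)$. Fix a finite field $\F$ and a subset $S\subset\F$ whose density $\varphi$ satisfies $\chi(\varphi)\ge(1-\delta)\sigma^2$. Let $d$ be maximal with $|\F|^d\le\delta L$. Let $W\subset\F^d$ contain one nonzero vector from each line through the origin. Then $|W|=\Omega(L)$ and $|W||\F|\le L$.

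The pattern has rows $(v,c)\in W\times\F$ and columns $y\in\F^d$. An entry is $1$ exactly when $\langle v,y\rangle+c\in S$. Here $e_0\le\delta$. Let $\mu$ be the average of the distributions $\pi_{(v,c)}$, which is uniform on the words that are not fillers. We can write
\[
\pi_{(v,c)}=(1+\varsigma\phi_{v,c})\mu,\qquad\varsigma^2=(1-e_0)\chi(\varphi),\qquad(1-\delta)\sigma\le\varsigma\le\sigma.
\]
The functions $\phi_{v,c}$ are bounded, vanish on fillers, and have mean zero and variance one under $\mu$. They are orthogonal for different $v$, since the corresponding linear forms are pairwise independent. At every word, their average over $c$ is zero. As $\pi_{(v,c)}\le R\mu$, two rows with different $v$ have affinity at most $1-\varsigma^2/(4R)$.

\emph{The documents.}
Set
\[
J=\Big\lfloor\frac{\varsigma\xi}{\sqrt2\,\zeta(1+2\delta)}\Big\rfloor,\qquad q=\lfloor|W|/J\rfloor.
\]
Then $\ln q\sim\lambda$, which gives the claims on $J$ and $J\ln q$. Choose $J$ disjoint sections of $W$ of size $q$. A message selects one vector $v_j$ from each section. Put $f=\frac\varsigma J\sum_j\phi_{v_j,c_j}$. If the offsets $c_j$ are independent and uniform, then at every word the summands are independent, centered and bounded. For each message we can therefore fix offsets with $\E_\mu f^4=O(J^{-2})$. The uniform document on the rows $(v_j,c_j)$ has output distribution $P=(1+f)\mu$, and $\E_\mu f^2=\varsigma^2/J$.

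\emph{An amplified distribution.}
Define $P'=(1+f')\mu$, where $f'=f$ if $\zeta=1$, and otherwise
\[
f'=(\tilde f-\E_\mu\tilde f)/\zeta,\qquad\tilde f=f\,\one\{|f|\le\zeta/4\}.
\]
In the latter case $|f'|\le1/2$, so $P'$ is a probability distribution. The fourth moment bound gives $\E_\mu|f'-f/\zeta|=O(J^{-2})$. Both $1+f$ and $1+f'$ stay in a fixed compact subset of $(0,\infty)$, and both have mean one. Taylor's formula thus gives
\begin{align}
n\KL(P'\|P)&=\frac n2\E_\mu(f'-f)^2+O(nJ^{-3/2})\notag\\
&=\frac{n\varsigma^2(1-\zeta)^2}{2\zeta^2J}+o(B)\le(1+2\delta)I(\zeta)B+o(B).\label{eq:kl}
\end{align}

\emph{The decoder.}
In each section, the decoder finds the pair $(v,c)$ with the largest score $\sum_i\phi_{v,c}(w_i)$ and returns $v$. Under $(P')^n$, every score has variance at most $(1+o(1))n$. The score of $(v_j,c_j)$ has mean
\[
\frac{n\varsigma}{\zeta J}+O(nJ^{-2})=(1+2\delta+o(1))\sqrt{2n\lambda}.
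\]
By Chebyshev's inequality, it exceeds $(1+\delta)\sqrt{2n\lambda}$ with probability $1-o(1)$. The scores in section $j$ with $v\ne v_j$ have mean $O(nJ^{-2})=o(\sqrt{n\lambda})$. Since $\lambda=o(n)$, Bernstein's inequality shows that each reaches this threshold with probability at most $\exp(-((1+\delta)^2-o(1))\lambda)$. There are only $e^{(1+o(1))\lambda}$ such scores.

Each digit is therefore wrong with probability $o(1)$. By Markov's inequality, the event $T$ that at most $\delta J$ digits are wrong has $(P')^n(T)=1-o(1)$. This settles the case $\zeta=1$. In general, data processing gives
\[
(P')^n(T)\ln\frac1{P^n(T)}\le n\KL(P'\|P)+\ln2,
\]
and \eqref{eq:kl} completes the proof.
\end{proof}

The two constructions match.

\begin{theorem}[Asymptotically Exact Trade-off]\label{thm:sharp}
Fix $\epsilon>0$. If $\ln L=o(n)$, $n=o(L^2)$, $\gamma\le1/4$ and $g=o(n)$, then
\[
\Lambda^*=\frac{1+o(1)}4\Big(\sqrt g+\sqrt{g+2B}\Big)^2,\qquad B=\sinh(\epsilon/4)\sqrt{n\ln(L^2/n)}.
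\]
\end{theorem}
\begin{proof}
It suffices to consider subsequences on which $g/B$ tends to a limit $a\in[0,\infty]$.

For the upper bound, fix $y\in(0,1)$ and apply Lemmas~\ref{lem:adaptive} and~\ref{lem:decoy}(b) with $\kappa=1/y$. They give
\[
\Lambda^*\le\frac B{1+y}+\frac g{1-y^2}+o(B).
\]
If $a=\infty$, let $y\to0$ to get $\Lambda^*\le(1+o(1))g$. Otherwise
\[
\limsup\frac{\Lambda^*}B\le\inf_{0<y<1}\Big(\frac{1+a/2}{1+y}+\frac{a/2}{1-y}\Big)=\frac14\big(\sqrt a+\sqrt{a+2}\big)^2.
\]

For the lower bound, use the rating function of Lemma~\ref{lem:sparse}. Since $g=o(n)$, Lemma~\ref{lem:count}(a) eventually gives $\omega\le3\gamma$. In particular $\Lambda^*\ge g-\ln3$, which settles $a=\infty$.

For $a<\infty$, let $\zeta_a\in(0,1]$ solve $I(\zeta_a)=a$. If $a=0$, take $\zeta=1$ and $p=1/2$. If $a>0$, take $\zeta\in(\zeta_a,1)$ and $\delta$ so small that $(1+2\delta)I(\zeta)<a$, and let $p$ be the probability bound of Lemma~\ref{lem:sparse}. In both cases $p\ge2\gamma$ eventually, so Lemma~\ref{lem:count}(b) yields
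\[
\liminf\frac{\Lambda^*}B\ge a-(1+2\delta)I(\zeta)+\frac{(1-\delta)^2}{2\zeta(1+2\delta)}.
\]
Letting $\delta\to0$ and then $\zeta\to\zeta_a$ gives the lower bound $1/(2\zeta_a)$. Since $a=(1-\zeta_a)^2/(2\zeta_a)$ and $a+2=(1+\zeta_a)^2/(2\zeta_a)$, this equals $\frac14(\sqrt a+\sqrt{a+2})^2$.
\end{proof}

The expression in Theorem~\ref{thm:sharp} equals $\frac12(B+g+\sqrt{g^2+2gB})$. Comparing it with $B+g$ gives the following.

\begin{corollary}[Quality of the Simple Decoy]
Under the assumptions of Theorem~\ref{thm:sharp}, Algorithm~\ref{alg:decoy} with $m=\lceil\sigma\xi/\sqrt2\rceil$ has loss at most $(2+o(1))\Lambda^*$. For fixed $\gamma$, we have $\Lambda^*\sim B/2$. \qed
\end{corollary}

\section{Evaluation}\label{sec:eval}

We evaluate the proved bounds numerically; we have not run experiments on text. Table~\ref{tab:values} uses a vocabulary of about the size used in \cite{WK18}. The column ``Product decoy'' shows the bound $n\ln(1+\sigma^2)+2\ln(3/\gamma)$ from the proof of Theorem~\ref{thm:upper}. Like the clipping sampler of \cite{Aso26}, that mechanism uses only bounded likelihood ratios. Its bound is the smaller one for short outputs, but it grows linearly.

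\begin{table}[h]
\caption{Upper bounds on the privacy loss for $L=30000$ and $\gamma=10^{-6}$, rounded up.}\label{tab:values}
\begin{tabular}{rrrrr}
\toprule
$\epsilon$&$n$&$\epsilon n$&Product decoy&Theorem~\ref{thm:main}\\
\midrule
1&150&150&40&56\\
1&1000&1000&92&78\\
1&10000&10000&649&156\\
4&150&600&160&166\\
4&1000&4000&898&270\\
4&10000&40000&8706&634\\
\bottomrule
\end{tabular}
\end{table}

The experiments of \cite{WK18} use $\epsilon=47.5$ and $n=150$, with a total loss of $\ell n\approx3810$. These parameters lie outside the square-root regime, since $\sigma^2>L$. There the uniform bag of size $n$ gives $\ln N_n+g<956$, a gain that is also available from \cite{Aso26}. The square-root law matters when many words are released and each is strongly randomized.

\section{Related Work}\label{sec:related}

\paragraph{Text Anonymization}
Several successors of SynTF use metric relaxations of differential privacy, in which similar texts are harder to distinguish than dissimilar ones \cite{FDM19,FBDD20}. Mattern et al.\ \cite{MWK22} discuss the linear growth of the budget as a limitation of word-level mechanisms. We keep the original requirement that any two documents be indistinguishable.

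\paragraph{Composition and Private Sampling}
Advanced composition \cite{DRV10} and its optimal form for Exponential mechanisms \cite{DDR20} give approximate privacy and retain a term linear in $n$. Bun et al.\ \cite{BNS18} showed that a small change to composed randomized response can turn such bounds into pure ones.

Locally private sampling was introduced by Husain et al.\ \cite{HBCN20}, and Park et al.\ \cite{PAL24} found minimax-optimal samplers for one draw. Lee et al.\ \cite{LGA26} compose such samplers under approximate and R\'enyi privacy. Closest to our work is Asoodeh \cite{Aso26}, whose accuracy criterion we adopt. For all distributions on a fixed alphabet, he mixes the target with Shtarkov's normalized maximum likelihood distribution \cite{Sht87}. This link to universal coding is his, and it underlies Lemma~\ref{lem:decoy}(a). For all densities with bounded ratio to a reference, he shows that joint clipping is optimal and needs a linear budget. His bounds are optimal for these two classes, and for fixed $L$ the first has a sharper constant than Theorem~\ref{thm:order}. The distributions produced by SynTF form a smaller class, for which the square-root regime appears.

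\paragraph{Mixtures and Coding}
The sampling step in Theorem~\ref{thm:main} is Maurey's empirical method \cite{Pis81}. Li and Barron \cite{LB99} prove related approximation bounds for mixture likelihoods, and Fitzsimons \cite{Fit26} uses Maurey's method for pure private query release in the central model. The order $\sqrt{n\ln L}$ is known as the regret of the exponentiated gradient algorithm for portfolios with bounded returns \cite{HSSW98}. Combining that bound with mixing would also give this order for fixed $\epsilon$, though without the optimal dependence on the parameters or a converse. The three regimes of $\Phi$ resemble the rates of convex aggregation \cite{Tsy03}. Yagli et al.\ \cite{YAV18} determine the minimax R\'enyi redundancy, the quantity in Lemma~\ref{lem:adaptive}, for fixed alphabets.

Our lower bounds combine packing arguments for pure privacy \cite{HT10} with sparse superposition codes \cite{JB12}. The change of measure in Lemma~\ref{lem:sparse} follows the analysis of coding above capacity \cite{DK79}.

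\section{Conclusion}

A rare decoy document reduces the privacy loss of SynTF from linear in the output length to order $\sqrt{n\ln L}$. It keeps pure differential privacy and changes the output distribution by at most $\gamma$. We determined the optimal loss up to universal constants, and to first order in the square-root regime.

Our lower bounds concern the worst rating function. Ratings from low-dimensional word embeddings may permit a smaller loss. We have also not analyzed the running time of the adaptive decoy, and we do not know whether a mechanism as simple as Algorithm~\ref{alg:decoy} attains the optimal constant.

\end{document}
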